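# A Gumbel law for a smoothed moving-sum change-point statistic with logarithmic windows and dependent non-Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Short windows are needed to separate nearby change points, but a window of order $\log N$ is too short for a Gaussian approximation to determine critical values. We find the limiting null distribution of the statistic $I_1$ of Waychal, Laha and Sinha (2026) for windows ranging from order $\log N$ to $o(N)$. The noise is a linear filter of uniformly mixing Markov innovations with an exponential moment, and it may be discrete. The limit is Gumbel with explicit saddlepoint constants, and all moments converge. The normalization proposed earlier turns out to be incorrect even for Gaussian white noise. We also obtain the exact asymptotic power, and a critical value computed from the data alone that has the correct asymptotic level at logarithmic windows.

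## 1 Introduction

Moving-window tests detect a change in the mean by comparing the observations just before and just after each time point. The window must be short if closely spaced changes are to be resolved, and a length of order $\log N$ already suffices to detect a shift of fixed size among $N$ candidate locations. At that length, however, a false alarm is a large deviation of the noise. Its probability depends on more than the covariance function, which makes the test hard to calibrate. We solve this calibration problem for the smoothed moving-sum statistic $I_1$ of Waychal, Laha and Sinha (2026), henceforth WLS.

WLS take a window $w\sim K\log N$. Their Theorems 1 and 2 assert a Gumbel limit with the normalizing constants of $N$ independent Gaussian variables, for Gaussian and for strongly mixing noise. We show that these assertions fail. Established Gumbel limits for MOSUM and kernel statistics under dependence (Wu and Zhao, 2007; Eichinger and Kirch, 2018) rest on strong approximation and require polynomially growing windows. For Gaussian processes, smooth paths and discrete sampling are well understood (Leadbetter, Lindgren and Rootzén, 1983; Piterbarg, 2004), and our Gaussian special case agrees with that theory.

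Logarithmic windows go back to Erdős and Rényi (1970), whose law of large numbers was extended to weighted sums by Book (1973). Distributional results for *unweighted* sums are due to Komlós and Tusnády (1975), Kabluchko and Wang (2014) and Fang and Siegmund (2016), and to Chan and Lai (2003) for Markov random walks. They involve random-walk overshoot constants, and lattice variables need separate treatment.

For *smooth* weights, tail approximations by exponential tilting were developed by Rabinowitz and Siegmund (1997) for Poisson fields, and by Nardi, Siegmund and Yakir (2008) and Chamandy et al. (2008) for approximately Gaussian fields built from independent variables. From this work we take the strategy of combining a tilt, a local parabola and a local limit theorem. Our prefactor is the counterpart of their tilted Rice factor.

This article makes three contributions.

1. We prove one limit theorem covering logarithmic and all longer windows, with linear and nonlinear dependence and no density or non-lattice condition. To our knowledge, this is the first distributional Erdős–Rényi law for smoothly weighted sums of dependent non-Gaussian variables.
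2. We replace the sufficient condition for consistency in WLS by the exact limiting power.
3. We estimate the critical value without fitting a noise model, even when many changes are present.

Section 2 gives the model, the main results and the calibration algorithm. Section 3 treats examples and the necessity of the conditions, and Section 4 concludes. Proofs are in Appendix A, and Appendix B covers adaptive-width windows.

## 2 Test Statistic and Asymptotic Properties

We observe $y_1,\dots,y_T$. No preliminary standardization is needed.

### 2.1 Model and Assumptions

**Assumption 1.** The innovations are $\varepsilon_t=f(X_t)$, where $(X_t)_{t\in\mathbb Z}$ is a stationary Markov chain on a standard Borel space. It has marginal law $\pi$ and transition kernel $p(x,x')\pi(dx')$, with $\kappa\le p\le1/\kappa$ for some $\kappa\in(0,1)$. The variable $\varepsilon_0$ is centered and non-degenerate, and
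$$\theta_*=\sup\{s:Ee^{s|\varepsilon_0|}<\infty\}>0.$$

**Assumption 2.** The data are $y_t=\mu_t+\sum_{j\in\mathbb Z}\beta_j\varepsilon_{t-j}$, where $\sum_j|j||\beta_j|<\infty$ and $\sum_j\beta_j=1$. Under $H_0$, the mean $\mu_t$ is constant.

**Assumption 3.** Under $H_1$, $\mu_t$ has a single jump, of absolute size $\delta$, between times $\eta$ and $\eta+1$.

Any nonzero value of $\sum_j\beta_j$ can be absorbed into $f$. The choice $p\equiv1$ gives linear processes with i.i.d. innovations, including causal invertible ARMA models. Taking $X_t$ to be the pair (regime, innovation) gives finite regime-switching models with positive transition probabilities.

**Definition 1** (WLS). Let $d_t=w^{-1}\sum_{i=1}^w(y_{t+i}-y_{t-i+1})$, $\mathcal I_T=\{2w-1,\dots,T-2w+1\}$ and $N=|\mathcal I_T|$. Put
$$z_t=\sum_{|j-t|<w}d_j=\sum_rc_{r,w}\,y_{t+r},\qquad I_1=\max_{t\in\mathcal I_T}|z_t|.$$
Here $c_{r,w}=\chi(r/w)$ for $r\ge1$ and $c_{r,w}=\chi((r-1)/w)$ for $r\le0$, where $\chi$ is the odd function equal to $(1-|x-1|)_+$ for $x\ge0$.

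For an integer $J\ge1$, let $\beta^{(J)}$ be obtained from $\beta$ by deleting the coefficients with $|j|>J$ and adding their sum to $\beta_0$. We write $z_t^{(J)}$ for the corresponding version of $z_t$.

### 2.2 Asymptotic properties of $I_1$

The normalization is built from the functions
$$\psi(s)=\lim_{n\to\infty}\frac1n\log Ee^{s(\varepsilon_1+\dots+\varepsilon_n)},\qquad \Lambda(\theta)=2\int_{-1}^1\psi(\theta s)\,ds,$$
$$h(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta),\qquad R(\theta)=\frac1{2\pi}\sqrt{1+\frac{2\Lambda'(\theta)}{\theta\Lambda''(\theta)}}.$$
For i.i.d. innovations, $\psi$ is the cumulant generating function. In general, $\sigma^2=\psi''(0)$ is the long-run variance.

**Proposition 1.** *Under Assumption 1, $\psi$ exists on $(-\theta_*,\theta_*)$ and has a positive continuous second derivative. On $[0,\theta_*)$, the function $h$ increases strictly from $0$ to a limit $h_*\in(0,\infty]$. Moreover, $h_*=\infty$ unless one of the following holds:*

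- *$\varepsilon_0$ is bounded and has atoms at both ends of its support;*
- *$\theta_*<\infty$ and $Ee^{\theta_*|\varepsilon_0|}<\infty$.*

Put $L=\log(N/w)$. Our condition on the window is
$$N/w\to\infty,\qquad \limsup L/w<h_*.\tag{1}$$
It allows every $w=o(N)$ with $w/\log N\to\infty$. It also allows $w\sim K\log N$ whenever $Kh_*>1$, hence for every $K>0$ when $h_*=\infty$. Define
$$h(\theta_N)=\frac Lw,\qquad a_N=\frac1{\theta_N},\qquad b_N=w\Lambda'(\theta_N)+a_N\log R(\theta_N).\tag{2}$$

The key step is the exceedance probability over a few window lengths.

**Lemma 1.** *Suppose Assumptions 1–2, $H_0$ and (1) hold, and fix an integer $\ell\ge1$. For every sequence $x=o(\sqrt L)$,*
$$P\Big(\max_{1\le t\le\ell w}|z_t^{(w)}|>b_N+a_Nx\Big)=(2+o(1))\frac{\ell w}Ne^{-x}.$$
*For all $x\ge0$, the same probability is at most $C_\ell\sqrt L\,(w/N)e^{-x}$.*

**Theorem 1.** *Suppose Assumptions 1–2, $H_0$ and (1) hold, and let $Y_N=(I_1-b_N)/a_N$.*

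*(i) For every $x\in\mathbb R$,*
$$\lim_{N\to\infty}P(Y_N\le x)=\exp(-2e^{-x}).$$

*(ii) If $x_N\to\infty$ and $x_N=o(\sqrt L)$, then $P(Y_N>x_N)\sim2e^{-x_N}$.*

*(iii) All moments of $Y_N$ converge to those of the limit. In particular, with $\gamma$ denoting Euler's constant,*
$$EI_1=b_N+a_N(\gamma+\log2)+o(a_N),\qquad \operatorname{Var}I_1\sim\pi^2a_N^2/6.$$

Thus the constants depend on the linear filter only through its sum, and discrete noise causes no oscillation. By (i), the test that rejects when $I_1$ exceeds
$$\lambda_\alpha=b_N+a_Nx_\alpha,\qquad x_\alpha=-\log\{-\tfrac12\log(1-\alpha)\},$$
has asymptotic level $\alpha$.

**Theorem 2.** *Under Assumptions 1–3 and (1), uniformly in $\delta\ge0$ and $\eta\in\mathcal I_T$,*
$$P(I_1>\lambda_\alpha)=\alpha+(1-\alpha)\,\Phi\Big(\frac{w\delta-\lambda_\alpha}{\sigma\sqrt{4w/3}}\Big)+o(1).$$

If $w\sim K\log N$ and $h(\theta_K)=1/K$, then $\lambda_\alpha/w\to\delta_K:=\Lambda'(\theta_K)$. The power therefore tends to $1$ for $\delta>\delta_K$ and to $\alpha$ for $\delta<\delta_K$. For standard Gaussian white noise, $\delta_K^2=8/(3K)$, so the condition in Theorem 3 of WLS is sharp in that case.

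### 2.3 An algorithm for calibrating the test

The function $\Lambda$ is unknown in practice. We estimate it from a shorter pilot window, for which the relevant large deviations occur many times in the sample. Estimating a scaled cumulant generating function from blocks is an idea of Duffield et al. (1995). Here the error must be $o(1/w)$, and the smoothness of $\chi$ makes this possible.

**Algorithm 1.**

1. Set $m=\lceil w^{3/4}\rceil$, and let $z_{t,m}$ be $z_t$ computed with window $m$.
2. Put $\hat\Lambda(\theta)=m^{-1}\log\big(N^{-1}\sum_{t\in\mathcal I_T}e^{\theta z_{t,m}}\big)$.
3. Let $\hat\theta$ minimize $\hat G(\theta)=\{L+w\hat\Lambda(\theta)\}/\theta$ over $(0,w]$.
4. Put $\hat\Lambda_1=\hat G(\hat\theta)/w$ and $\hat\Lambda_2=w\{\hat\Lambda(\hat\theta+w^{-1/2})-2\hat\Lambda(\hat\theta)+\hat\Lambda(\hat\theta-w^{-1/2})\}$.
5. Return the following value, or $+\infty$ if it is undefined:
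$$\hat\lambda_\alpha=\hat G(\hat\theta)+\frac1{\hat\theta}\Big\{x_\alpha-\log(2\pi)+\frac12\log\Big(1+\frac{2\hat\Lambda_1}{\hat\theta\hat\Lambda_2}\Big)\Big\}.$$

**Theorem 3.** *Suppose Assumptions 1–2 hold, $\sum_jj^2|\beta_j|<\infty$, and $w\sim K\log N$ with $Kh_*>1$. Let $\mu_t$ be uniformly bounded, with at most $N^{1-\epsilon}$ jumps for some $\epsilon>0$. Then $\hat\lambda_\alpha-\lambda_\alpha\to0$ in probability. Consequently, the test $I_1>\hat\lambda_\alpha$ has asymptotic level $\alpha$, and for bounded $\delta$ it has the power given in Theorem 2.*

## 3 Examples

The constants of WLS are
$$a_N^\circ=\frac{\sigma_z}{\sqrt{2\log N}},\qquad b_N^\circ=a_N^\circ\{2\log N-\tfrac12\log(4\pi\log N)\},\qquad \lambda_\alpha^\circ=b_N^\circ+a_N^\circ x_\alpha,$$
where $\sigma_z^2=\operatorname{Var}z_t$. The proof of their Lemma 1 treats the lag-one correlation of $z_t$ as bounded away from one. For white noise that correlation is $1-(3/2+o(1))w^{-2}$, so exceedances do cluster.

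**Corollary 1.** *Assume $H_0$ and $w\sim K\log N$ with $K>0$.*

*(i) Let $y_t$ be stationary Gaussian, with geometrically decaying covariances and long-run variance $\sigma^2>0$. Then Theorem 1 holds with*
$$a_N=\sigma\sqrt{\frac{2w}{3L}},\qquad b_N=a_N\Big(2L+\log\frac{\sqrt3}{2\pi}\Big).$$
*Furthermore, $(I_1-b_N^\circ)/a_N^\circ\to-\infty$ in probability, and*
$$P(I_1>\lambda_\alpha^\circ)\sim\frac{-\sqrt3\,\log(1-\alpha)}{K\sqrt{\pi\log N}}\to0.$$

*(ii) If $y_t$ is i.i.d. Laplace with variance one, then $P(I_1>\lambda_\alpha^\circ)\to1$.*

The next result shows that the constant $h_*$ in (1) cannot be increased in general, and that the exponential moment cannot be dropped. For (ii), note that Theorem 1 implies $I_1=O_p(w)$.

**Proposition 2.** *Let $y_t=\varepsilon_t$ be i.i.d. and $w=\lceil K\log N\rceil$.*

*(i) For symmetric $\pm1$ noise, $h_*=4\log2$. If $Kh_*<1$, then $P(I_1=2w)\to1$, so no normalization gives a non-degenerate limit.*

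*(ii) If $\varepsilon_0$ is centered with finite variance and $\theta_*=0$, then $I_1/w\to\infty$ in probability along a subsequence.*

## 4 Conclusion

The null law of $I_1$ is Gumbel from logarithmic windows up to windows of size $o(N)$. It is determined by the single function $\Lambda$, which also fixes the detection boundary and can be estimated accurately enough to calibrate the test. Our results do not cover arbitrary strongly mixing noise, zero long-run variance, or the critical case $Kh_*=1$. They are asymptotic, and the finite-sample accuracy of Algorithm 1 remains to be studied.

## References

Book, S. A. (1973). The Erdős–Rényi new law of large numbers for weighted sums. *Proc. Amer. Math. Soc.*, 38, 165–171.

Breiman, L. (1968). *Probability*. Addison-Wesley.

Chamandy, N., Worsley, K. J., Taylor, J., & Gosselin, F. (2008). Tilted Euler characteristic densities for central limit random fields, with application to "bubbles". *Ann. Statist.*, 36, 2471–2507.

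Chan, H. P., & Lai, T. L. (2003). Saddlepoint approximations and nonlinear boundary crossing probabilities of Markov random walks. *Ann. Appl. Probab.*, 13, 395–429.

Duffield, N. G., Lewis, J. T., O'Connell, N., Russell, R., & Toomey, F. (1995). Entropy of ATM traffic streams: a tool for estimating QoS parameters. *IEEE J. Sel. Areas Commun.*, 13, 981–990.

Eichinger, B., & Kirch, C. (2018). A MOSUM procedure for the estimation of multiple random change points. *Bernoulli*, 24, 526–564.

Erdős, P., & Rényi, A. (1970). On a new law of large numbers. *J. Analyse Math.*, 23, 103–111.

Fang, X., & Siegmund, D. (2016). Poisson approximation for two scan statistics with rates of convergence. *Ann. Appl. Probab.*, 26, 2384–2418.

Kabluchko, Z., & Wang, Y. (2014). Limiting distribution for the maximal standardized increment of a random walk. *Stochastic Process. Appl.*, 124, 2824–2867.

Komlós, J., & Tusnády, G. (1975). On sequences of "pure heads". *Ann. Probab.*, 3, 608–617.

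Leadbetter, M. R., Lindgren, G., & Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes*. Springer.

Nardi, Y., Siegmund, D. O., & Yakir, B. (2008). The distribution of maxima of approximately Gaussian random fields. *Ann. Statist.*, 36, 1375–1403.

Piterbarg, V. I. (2004). Discrete and continuous time extremes of Gaussian processes. *Extremes*, 7, 161–177.

Rabinowitz, D., & Siegmund, D. (1997). The approximate distribution of the maximum of a smoothed Poisson random field. *Statist. Sinica*, 7, 167–180.

Waychal, N., Laha, A. K., & Sinha, A. (2026). Closely spaced change-point detection with an application to geopolitical shocks in oil and gas markets. arXiv:2610.23476.

Wu, W. B., & Zhao, Z. (2007). Inference of trends in time series. *J. R. Stat. Soc. Ser. B*, 69, 391–410.

## Appendix A. Proofs of theorems

### A.1 Auxiliary lemmas

Fix $0<\theta_1<\bar\theta<\theta_*$. Positive constants $c,C$ may depend on these numbers, on the model and on $\ell$, but not on $N$, $w$ or $J$. For a sequence $v$, write $\|v\|$ for its $\ell^2$ norm, $(\nabla v)_r=v_{r+1}-v_r$ for its difference, and $v^{[k]}_r=v_{r-k}$ for its shift.

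Let $\mathcal U$ be the set of finitely supported sequences $u$ with $\|u\|_\infty\le\bar\theta$. For $u\in\mathcal U$ put
$$F(u)=\log Ee^{\langle u,\varepsilon\rangle},\qquad dP_u=e^{\langle u,\varepsilon\rangle-F(u)}dP,\qquad Q_u(v)=\operatorname{Var}_u\langle v,\varepsilon\rangle.$$
The function $F$ is finite because $p\le1/\kappa$. It is shift invariant, and $Q_u$ is its Hessian form. A bar over a random variable denotes centering under the measure in use, and $\mathcal F_r=\sigma(X_j:j\le r)$.

**Lemma A1.** *There is $\rho\in(0,1)$ such that the following hold for $u,u'\in\mathcal U$ and finitely supported $v$.*

*(a) If $V$ is an integrable function of $(X_j)_{j\ge r+k}$ with $k\ge1$, then $|E_u[V\mid\mathcal F_r]-E_uV|\le C\rho^kE_u|V|$.*

*(b) $|\partial_r\partial_sF(u)|\le C\rho^{|s-r|}$ and $|\partial_r\partial_s\partial_tF(u)|\le C\rho^{|s-r|+|t-r|}$.*

*(c) $c\|v\|^2\le Q_u(v)\le C\|v\|^2$ and $|Q_u(v)-Q_{u'}(v)|\le C\|u-u'\|_\infty\|v\|^2$.*

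*(d) For $p\ge2$, the maximum over intervals $I$ of $|\sum_{r\in I}v_r\bar\varepsilon_r|$ has $L^p(P_u)$ norm at most $C_p\|v\|$.*

*(e) $|E_ue^{i\langle v,\varepsilon\rangle}|\le\exp\big(-c\sum_rv_r^2\mathbf 1\{|v_r|\le c\}\big)$.*

*Proof.* Let $\pi_s(dx)\propto e^{sf(x)}\pi(dx)$ and $B_r(x)=E[\exp\sum_{j>r}u_j\varepsilon_j\mid X_r=x]$. The bounds on the transition density give $\sup B_r\le\kappa^{-2}\inf B_r$. Under $P_u$ the chain is Markov, and its transition density at time $r$ with respect to $\pi_{u_r}$ is proportional to $p(X_{r-1},\cdot)B_r(\cdot)$. This density lies in $[\kappa^4,\kappa^{-4}]$. In particular, each moment of $\varepsilon_r$ is bounded uniformly in $r$ and $u$.

It follows that $|E_u[V\mid X_{r+k-1}]|\le\kappa^{-8}E_u|V|$. Each further backward step contracts the oscillation by the factor $1-\kappa^4$, which proves (a).

The derivatives in (b) are the centered mixed moments of orders two and three. Apply (a) across the largest gap between consecutive indices. For three indices that gap is at least $(|s-r|+|t-r|)/4$, so (b) holds after enlarging $\rho$. Both upper bounds in (c) follow from (b).

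Given the states at times of one parity, the remaining states are independent. Their densities with respect to $\pi_{u_r}$ are proportional to $p(X_{r-1},\cdot)p(\cdot,X_{r+1})$, and so lie in $[\kappa^4,\kappa^{-4}]$. Hence each remaining $\varepsilon_r$ has conditional variance at least $c$ and bounded conditional third absolute moment. Its conditional characteristic function therefore has modulus at most $e^{-cs^2}$ for $|s|\le c$. Choosing the parity that carries at least half of the relevant sum gives (e) and the lower bound in (c).

For (d), write $\bar\varepsilon_r=\sum_{k\ge0}(E_u[\varepsilon_r\mid\mathcal F_{r-k}]-E_u[\varepsilon_r\mid\mathcal F_{r-k-1}])$. For fixed $k$ the summands are martingale differences in $r$, with $L^p$ norm at most $C_p\rho^k$ by (a). Apply Burkholder's maximal inequality and Minkowski's inequality, and sum over $k$. ∎

The next lemma shows that a slowly varying tilt acts like a tilt of independent variables with cumulant generating function $\psi$.

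**Lemma A2.** *On $[-\bar\theta,\bar\theta]$ the limit $\psi$ exists, $\psi(0)=\psi'(0)=0$, and $\psi''$ is Lipschitz with $c\le\psi''\le C$. For $u\in\mathcal U$,*
$$\sum_r|\partial_rF(u)-\psi'(u_r)|+\Big|F(u)-\sum_r\psi(u_r)\Big|\le C(\|\nabla^2u\|_1+\|\nabla u\|^2),\tag{3}$$
$$\Big|Q_u(v)-\sum_r\psi''(u_r)v_r^2\Big|\le C(\|\nabla u\|_\infty\|v\|^2+\|v\|\|\nabla v\|).\tag{4}$$

*Proof.* By Lemma A1(b), $\partial_rF$ and $\partial_r\partial_{r+k}F$ are Lipschitz for the norm $\sum_l\rho^{|l|}|u_{r+l}|$. They therefore extend to all sequences bounded by $\bar\theta$. Let $m_1(s)$ and $\gamma_s(k)$ be their values at the constant sequence $s$. Shift invariance gives $\gamma_s(k)=\gamma_s(-k)$. Taylor's inequalities pass to the extension and read
$$\Big|\partial_rF(u)-m_1(s)-\sum_k\gamma_s(k)(u_{r+k}-s)\Big|\le C\sum_k\rho^{|k|}(u_{r+k}-s)^2,\tag{5}$$
$$|\partial_r\partial_{r+k}F(u)-\gamma_s(k)|\le C\rho^{|k|}\sum_l\rho^{|l|}|u_{r+l}-s|.\tag{6}$$

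Taking $u$ constant shows that $m_1'(s)=\sum_k\gamma_s(k)$ and that $m_1'$ is Lipschitz. Taking $u=s\mathbf 1_{[1,n]}$ gives, uniformly in $s$,
$$\frac d{ds}F(s\mathbf 1_{[1,n]})=nm_1(s)+O(1),\qquad Q_u(\mathbf 1_{[1,n]})=nm_1'(s)+O(1).$$
So $\psi$ exists, $\psi'=m_1$, and $\psi'(0)=E\varepsilon_0=0$. Lemma A1(c) gives the bounds on $\psi''$.

Now put $s=u_r$ in (5). By symmetry, the linear term equals $\frac12\sum_k\gamma_s(k)(u_{r+k}+u_{r-k}-2u_r)$. Sum over $r$, using
$$\sum_r|u_{r+k}+u_{r-k}-2u_r|\le k^2\|\nabla^2u\|_1,\qquad \|u^{[k]}-u\|\le|k|\|\nabla u\|.$$
This bounds the first term in (3). Integrating along the segment from $0$ to $u$ bounds the second.

For (4), start from $Q_u(v)=\sum_{r,k}v_rv_{r+k}\partial_r\partial_{r+k}F(u)$. Replace the derivative by $\gamma_{u_r}(k)$ using (6), and then replace $v_{r+k}$ by $v_r$ using Cauchy–Schwarz. These steps produce the two error terms. ∎

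Under $H_0$ we have $z_k^{(J)}=\langle g^{[k]},\varepsilon\rangle$, where $g_r=\sum_j\beta_j^{(J)}c_{r+j,w}$. Denote this variable by $\zeta_k$, and put $\dot g=g^{[1]}-g$ and $D_k=\zeta_{k+1}-\zeta_k$. The shape of $\chi$ gives
$$\Lambda(\theta)=\int\psi(\theta\chi),\qquad \Gamma(\theta):=\int(\chi')^2\psi''(\theta\chi)=2\int_{-1}^1\psi''(\theta s)\,ds.$$
Differentiating $\theta\Lambda(\theta)=2\int_{-\theta}^\theta\psi$ twice gives $\theta\Gamma=\theta\Lambda''+2\Lambda'$. Hence
$$R=(2\pi)^{-1}\sqrt{\Gamma/\Lambda''}.\tag{7}$$

**Lemma A3.** *As $w\to\infty$, the following hold under $P_{\theta g}$, uniformly in $J$ and $|\theta|\le\theta_1$.*

*(a) $|F(\theta g)-w\Lambda(\theta)|\le C/w+C\sum_j|\beta_j|\min(j^2/w,w)=o(1)$.*

*(b) $E_{\theta g}\zeta_0=w\Lambda'(\theta)+O(1)$, and the pair*
$$Z=\bar\zeta_0/\sqrt{w\Lambda''(\theta)},\qquad \xi=\bar D_0\sqrt{w/\Gamma(\theta)}$$
*converges in law to two independent standard normal variables.*

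*(c) The variable $\Omega_n=\max_{|k|\le n}|\bar D_k-\bar D_0|$ has $L^p$ norm at most $C_p\sqrt n/w$.*

*(d) Let $J=w$, $|k|\le\ell w$ and $\Delta_k=\theta E_{\theta g}(\zeta_0-\zeta_k)$. Then*
$$\Delta_k\ge c\theta^2k^2/w,\qquad \theta E_{\theta g}(\zeta_0+\zeta_k)\ge c\theta^2w-o(1).$$
*Uniformly on any range $|k|=o(w)$, we have $\Delta_k=(1+o(1))\theta^2k^2\Gamma(\theta)/(2w)$.*

*Proof.* With $\chi'$ the right derivative,
$$\begin{gathered}\|\nabla g\|_\infty+\|\nabla g\|^2+\|\nabla^2g\|_1+\sup_r|g_r-\chi(r/w)|\le C/w,\\ \sum_r|g_r-\chi(r/w)|+\sum_r|w\dot g_r+\chi'(r/w)|\le C.\end{gathered}\tag{8}$$
For $c_{\cdot,w}$ in place of $g$, these bounds hold by inspection. A shift by $j$ moves $c_{\cdot,w}$ by at most $C|j|/w$ in $\ell^\infty$, and moves both $c_{\cdot,w}$ and $w\nabla c_{\cdot,w}$ by at most $C|j|$ in $\ell^1$. Assumption 2 then gives (8). In particular, $\theta g\in\mathcal U$ for large $w$.

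(a) By (3), $F(\theta g)=\sum_r\psi(\theta g_r)+O(1/w)$. Also
$$\sum_r\psi(\theta g_r)-\sum_r\psi(\theta c_{r,w})=\sum_r\Big\{\psi(\theta g_r)-\sum_j\beta_j^{(J)}\psi(\theta c_{r+j,w})\Big\}.$$
Expand each term in braces about $\theta c_{r,w}$. The constant and linear terms cancel. The total remainder is at most
$$C\sum_j|\beta_j|\sum_r(c_{r+j,w}-c_{r,w})^2\le C\sum_j|\beta_j|\min(j^2/w,w).$$
This tends to zero by dominated convergence, since the minimum is at most $|j|$. Finally,
$$\sum_r\psi(\theta c_{r,w})=\sum_r\psi(\theta\chi(r/w))=w\Lambda(\theta)+O(1/w)$$
by the trapezoidal rule, because the corners of $\chi$ are grid points.

(b) The mean equals $\sum_rg_r\partial_rF(\theta g)$, and (3) and (8) give its expansion. For bounded $\omega,\omega'$, (4) and (8) give
$$Q_{\theta g}(\omega g+\omega'w\dot g)=w\int\psi''(\theta\chi)(\omega\chi-\omega'\chi')^2+O(\sqrt w).$$
The cross term vanishes, since $\psi''(\theta\chi)\chi\chi'$ is the derivative of a compactly supported function. So the covariance matrix of $(Z,\xi)$ tends to the identity.

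A fixed linear combination of $Z$ and $\xi$ has the form $\langle v,\bar\varepsilon\rangle$ with $\|v\|=O(1)$ and $\|v\|_\infty=O(w^{-1/2})$. By Taylor's theorem and Lemma A1(c), $\log E_{\theta g}e^{\langle v,\bar\varepsilon\rangle}=\frac12Q_{\theta g}(v)+o(1)$. Convergence of moment generating functions proves (b).

(c) We have $D_k-D_{k-1}=\sum_r(g_{r-1}-2g_r+g_{r+1})\varepsilon_{k+r}$. Sum over $k$, apply Lemma A1(d) for each $r$, and use $\|\nabla^2g\|_1\le C/w$.

(d) Since $F(\theta g^{[k]})=F(\theta g)$, Taylor's theorem at $\theta g$ gives
$$\Delta_k=\tfrac12\theta^2Q_{u'}(g^{[k]}-g),\qquad \theta E_{\theta g}(\zeta_0+\zeta_k)=F(\theta g)-F(-\theta g)+\tfrac12\theta^2Q_{u''}(g^{[k]}+g).$$
Here $u'$ and $u''$ lie on the segments from $\theta g$ to $\theta g^{[k]}$ and to $-\theta g^{[k]}$, respectively. Because $\Lambda$ is even, (a) gives $F(\theta g)-F(-\theta g)=o(1)$.

The sequence $g$ is supported in $|r|<3w$. For $k\ne0$ and $n=\lceil6w/|k|\rceil$, the supports of $g$ and $g^{[nk]}$ are disjoint. Telescoping, with alternating signs in the case of the sum, gives $\sqrt2\|g\|\le n\|g^{[k]}\pm g\|$. Hence
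$$\|g^{[k]}\pm g\|\ge c\sqrt w\min(1,|k|/w).$$
In addition, $\|g^{[k]}+g\|\ge2\|g\|-C|k|/\sqrt w$, so $\|g^{[k]}+g\|^2\ge cw$ for every $k$. Lemma A1(c) now gives both inequalities.

Finally, Young's inequality gives $\|\dot g^{[j]}-\dot g\|\le\sqrt{|j|}\,\|\nabla^2g\|_1$, so $\|g^{[k]}-g-k\dot g\|\le C|k|^{3/2}/w$. For $|k|=o(w)$ we also have $\|u'-\theta g\|_\infty\to0$. Therefore
$$Q_{u'}(g^{[k]}-g)=(1+o(1))k^2Q_{\theta g}(\dot g)=(1+o(1))k^2\Gamma(\theta)/w.\qquad∎$$

### A.2 Proof of Proposition 1

Lemma A2 and the identity $h'=\theta\Lambda''$ give the first two assertions. Let $\psi_0(s)=\log Ee^{s\varepsilon_0}$. The bounds on the transition density imply $|\psi-\psi_0|\le\log(1/\kappa)$. Suppose that $h_*<\infty$, and note that $(\Lambda/\theta)'=h/\theta^2$.

If $\theta_*<\infty$, then $\Lambda$ is bounded, and so is $2\{\psi(\theta)+\psi(-\theta)\}=h+2\Lambda$. Since $\psi\ge0$, monotone convergence gives $Ee^{\theta_*|\varepsilon_0|}<\infty$.

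If $\theta_*=\infty$, then $\Lambda(\theta)=A\theta+O(1)$ for some finite $A$. The same holds for $\Lambda_0(\theta)=2\int_{-1}^1\psi_0(\theta s)\,ds$. Let $M_\pm=\operatorname{ess\,sup}(\pm\varepsilon_0)$. Monotone convergence gives first $A=M_++M_-$, and then
$$\Lambda_0(\theta)-A\theta\downarrow2\log\{P(\varepsilon_0=M_+)P(\varepsilon_0=-M_-)\}.$$
Both endpoints are therefore finite and carry atoms. ∎

### A.3 Proof of Lemma 1

By (1), we may choose $\theta_1$ so that $\theta:=\theta_N\le\theta_1$ for large $N$. Take $J=w$ and put
$$\lambda=b_N+a_Nx,\qquad \nu=\sqrt L,\qquad \tau=\theta\sqrt{w\Lambda''(\theta)},\qquad q=\theta\sqrt{\Gamma(\theta)/w},\qquad n=\lfloor1/q\rfloor.$$
Since $h(\theta)\asymp\theta^2$, we have $\tau\asymp wq\asymp\nu\to\infty$. Also $w\to\infty$ and $q\to0$.

Split the block into consecutive cells of length $n$, the last possibly shorter. There are $(1+o(1))\ell wq$ cells. Classify an exceedance by the cell containing the first maximizer of $|\zeta_t|$ and by the sign of $\zeta_t$ there. Replacing $f$ by $-f$ leaves $\Lambda$ unchanged, so it suffices to treat the positive sign.

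Fix a cell and shift time so that it starts at $0$. Let $A$ be the event that the block maximum exceeds $\lambda$ and is first attained in this cell, with positive sign. Write $P_*=P_{\theta g}$ and
$$U=\theta(\zeta_0-\lambda),\qquad W_k=\theta(\zeta_k-\zeta_0),\qquad M=\max_{0\le k\le n}W_k.$$
By Lemma A3(a) and (2), uniformly in $x$,
$$P(A)=e^{F(\theta g)-\theta\lambda}E_*[e^{-U};A]=(1+o(1))\frac{we^{-x}}{NR(\theta)}E_*[e^{-U};A].\tag{9}$$
On $A$ we have $U+M>0$.

**Step 1: an integrability bound.** We claim that every event $B$ satisfies
$$E_*[e^M;B]\le CP_*(B)^{1/4}.\tag{10}$$
Start from $e^M\le1+\sum_{k=1}^n|W_k-W_{k-1}|e^{W_k}$. Multiplication by $e^{W_k}$ shifts the tilt by $k$. So Lemmas A1(c) and A3(d) give
$$E_*[(W_k-W_{k-1})^2e^{W_k}]=E_*W_{-1}^2\le Cq^2.$$
For $0\le k\le n$, the sequence $\theta g+2\theta(g^{[k]}-g)$ lies in $\mathcal U$, because $n=o(w)$. Taylor's theorem then gives $E_*e^{2W_k}\le\exp(-2\Delta_k+Ck^2q^2)\le C$. By Hölder's inequality, each of the $n\le1/q$ summands contributes at most $CqP_*(B)^{1/4}$. This proves (10).

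Taking $B$ to be the whole space and summing (9) over the $O(\nu)$ cells proves the second assertion of the lemma. From now on, $x=o(\nu)$.

**Step 2: a local limit theorem.** By Lemma A3(b), $U=\tau Z-x+O(1)$. Hence $(U/\tau,\xi)$ is asymptotically standard bivariate normal.

Fix $H>0$ and $\omega'\in\mathbb R$. The coefficient of $\varepsilon_r$ in $\omega U/\tau+\omega'\xi$ is $v_r=\omega\theta g_r/\tau+O(w^{-1/2})$. For $\epsilon w\le r\le2\epsilon w$ with $\epsilon$ small and fixed, (8) gives $\epsilon/2\le g_r\le3\epsilon$ for large $w$. Choose $\epsilon$, depending on $H$, so that these $v_r$ are below the cutoff in Lemma A1(e) whenever $|\omega|\le H\tau$. Their squares sum to at least $c\omega^2-C$. With constants depending on $H$ and $\omega'$, we obtain
$$|E_*e^{i\omega U/\tau+i\omega'\xi}|\le Ce^{-c\omega^2},\qquad |\omega|\le H\tau.$$
The many small weights are the reason that no non-lattice condition is needed.

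We now use a standard smoothing argument (Breiman, 1968, Chapter 10). Let $\phi$ be continuous and integrable, with compactly supported Fourier transform $\hat\phi$. Fourier inversion and dominated convergence give
$$\sqrt{2\pi}\,\tau E_*[\phi(U)e^{i\omega'\xi}]=\frac1{\sqrt{2\pi}}\int\hat\phi(\omega/\tau)\,E_*e^{i\omega U/\tau+i\omega'\xi}\,d\omega\to e^{-\omega'^2/2}\int\phi.$$
Apply this to $\phi(y)=\phi_0(y)e^{i\omega''y}$ for every $\omega''\in\mathbb R$, where
$$\phi_0(y)=\frac{\sin^2y}{y^2}+\frac{\cos^2y}{(y-\pi/2)^2}\ge\frac c{1+y^2}.$$
By Lévy's continuity theorem, the law of $(U,\xi)$ weighted by $\sqrt{2\pi}\,\tau\phi_0(U)$ converges weakly to $\phi_0(y)\,dy\otimes N(0,1)$. Consequently,
$$2\pi\tau\,E_*\Psi(U,\xi)\to\iint\Psi(y,s)e^{-s^2/2}\,dy\,ds\tag{11}$$
whenever $\Psi$ is continuous almost everywhere and $(1+y^2)\Psi(y,s)$ is bounded.

**Step 3: the shape of the peak.** Write $s=kq$. Summing the increments $\bar D_j$ gives
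$$|W_k-(s\xi-\Delta_k)|\le\theta|k|\,\Omega_{|k|}\le C|s|\sqrt w\,\Omega_{|k|}.$$
Define
$$\mathcal G=\big\{|Z|+|\xi|+\sqrt w\,\Omega_{\ell w}\le\nu^{1/10},\ \ \sqrt w\,\Omega_{\nu^{1/5}/q}\le\nu^{-3/10}\big\}.$$
By Lemmas A1(d) and A3(c), the two random quantities have $L^p$ norms $O(1)$ and $O(\nu^{-2/5})$, respectively, for every $p$. Thus $P_*(\mathcal G^c)=O(\nu^{-p})$ for every $p$.

On $\mathcal G$, for large $N$ and $|k|\le\ell w$, Lemma A3(d) gives three facts:

- $\theta(\zeta_k+\zeta_0)\ge c\nu^2-C\nu^{11/10}>0$, so the block maximum has positive sign.
- If $|s|>\nu^{1/5}$, then $W_k\le C|s|\nu^{1/10}-cs^2<0$.
- If $|s|\le\nu^{1/5}$, then $W_k=s\xi-(1+o(1))s^2/2+o(1)$, with uniform deterministic error bounds.

Call a cell interior if it has a full cell on each side. Fix such a cell and $\epsilon\in(0,1/2)$. For large $N$,
$$\mathcal G\cap\{\epsilon\le\xi\le1-\epsilon,\ U>-\tfrac12\xi^2+\epsilon\}\ \subset\ A\cap\mathcal G\ \subset\ \{-\epsilon\le\xi\le1+\epsilon,\ U>-\tfrac12\xi^2-\epsilon\}.$$

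For the first inclusion, the three facts show that every maximizer has $s=\xi+o(1)$ and $W_k=\xi^2/2+o(1)$. For the second, a maximizer in the cell has $s\in[0,1]$ and $W_k\le\xi^2/2+o(1)$. Comparing it with the grid points nearest to $s\pm\epsilon$, which belong to the block, gives $|\xi-s|\le\epsilon/2+o(1)$.

Apply (11) to $e^{-U}$ times the indicator of each of the two events in braces. The set $\mathcal G^c$ contributes $o(1/\tau)$, by (10) on $A$ and by boundedness of $e^{-U}$ on the first event. Letting $\epsilon\downarrow0$ gives, uniformly over interior cells,
$$2\pi\tau\,E_*[e^{-U};A]\to\int_0^1e^{-s^2/2}\int_{-s^2/2}^\infty e^{-y}\,dy\,ds=1.$$

**Step 4: summation.** At most three cells are not interior. For each of them,
$$E_*[e^{-U};A]\le e^{-\sqrt\nu}+E_*\big[e^M;\ |U|\le\sqrt\nu\text{ or }M\ge\sqrt\nu\big]\to0.$$
This follows from (10), the normal limit of $U/\tau$, and $P_*(M\ge\sqrt\nu)\le Ce^{-\sqrt\nu}$. By (7), the sum of $E_*[e^{-U};A]$ over all cells is therefore
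$$(1+o(1))\frac{\ell wq}{2\pi\tau}+o(1)=(1+o(1))\ell R(\theta).$$
Insert this in (9) and add the two signs. ∎

### A.4 Proof of Theorem 1

First consider $\tilde Y=(\max_{t\in\mathcal I_T}|\zeta_t|-b_N)/a_N$ with $J=w$. Since $L\le Cw$, we can fix an integer $D>6$ with $\rho^{(D-6)w}\le e^{-3L}$. Place $n_B=\lfloor N/((\ell+D)w)\rfloor$ blocks of length $\ell w$ in $\mathcal I_T$, separated by gaps of length $Dw$.

Let $x=o(\sqrt L)$. Each $\zeta_t$ depends only on the states $X_r$ with $|r-t|<3w$, and $n_B\le e^L$. By Lemma A1(a) and Lemma 1, the probability that no block contains an exceedance of $b_N+a_Nx$ is
$$\exp\Big\{-\Big(\frac{2\ell}{\ell+D}+o(1)\Big)e^{-x}\Big\}+O(e^{-2L}).\tag{12}$$
The remaining indices are covered by $Dn_B+\ell+D$ blocks of length $w$. They contain an exceedance with probability at most $(2D/(\ell+D)+o(1))e^{-x}$. Letting $N\to\infty$ and then $\ell\to\infty$ proves (i) and (ii) for $\tilde Y$.

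These estimates hold along every sequence $x=o(\sqrt L)$, and hence uniformly for $|x|\le L^{1/4}$. So for $0\le x\le L^{1/4}$,
$$P(\tilde Y>x)\le Ce^{-x},\qquad P(\tilde Y\le-x)\le\exp(-ce^x)+Ce^{-2L},$$
where the second bound comes from (12). For $x>L^{1/4}$, the second part of Lemma 1 gives $P(\tilde Y>x)\le Ce^{-x/2}$. Also $\tilde Y\ge-b_N/a_N\ge-CL$, while $P(\tilde Y\le-L^{1/4})$ decays faster than any power of $L$. All moments of $\tilde Y$ are therefore bounded, which gives (iii) for $\tilde Y$.

It remains to remove the truncation. Put $z_t^0=\sum_rc_{r,w}\varepsilon_{t+r}$ and $e_J=\sum_j|\beta_j-\beta_j^{(J)}|=o(1/J)$. We may assume $e_J>0$. We have
$$z_t-z_t^{(J)}=\sum_j(\beta_j-\beta_j^{(J)})z_{t-j}^0,$$
and Lemma A1(c) gives $Ee^{\pm\bar\theta z_t^0}\le e^{Cw}$. Jensen's inequality and a union bound yield
$$E\exp\Big(\frac{\bar\theta}{e_J}\max_{t\in\mathcal I_T}|z_t-z_t^{(J)}|\Big)\le2Ne^{Cw}.\tag{13}$$
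Take $J=w$ and note that $\log N=L+\log w\le Cw$. The maximum in (13) then tends to zero in every $L^p$, and it exceeds any fixed $\epsilon>0$ with probability $O(e^{-w})$. Since $1/a_N\le\theta_1$ and $e^{-w}=o(e^{-x_N})$, all three assertions pass from $\tilde Y$ to $Y_N$. ∎

### A.5 Proof of Theorem 2

By changing signs, we may assume that the jump is upward. By (13), we may replace the noise part of $z_t$ by $\zeta_t$ with $J=w$, at a cost of $o_p(a_N)$. The argument below applies to every threshold $\lambda_\alpha+o(a_N)$, so this cost is harmless. We may thus write
$$z_t=\delta H_w(t-\eta)+\zeta_t,\qquad H_w(k)=w-\sum_{r=1}^{|k|}c_{r,w}.$$
Here $H_w(k)=0$ for $|k|\ge2w$, and $0\le H_w(k)\le w-ck^2/w$ for $|k|\le7w$.

Let $\mathcal V=\{t\in\mathcal I_T:|t-\eta|\le7w\}$. Lemma A3(b),(c) at $\theta=0$ gives
$$\max_{\mathcal V}|D_t|=O_p(w^{-1/2}),\qquad \max_{\mathcal V}|\zeta_t|=O_p(\sqrt w),$$
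whereas $\lambda_\alpha\asymp\sqrt{wL}$. By Theorem 1, the probability of no exceedance outside $\mathcal V$ therefore tends to $1-\alpha$.

By passing to subsequences, it suffices to treat two cases. If $\delta\sqrt w$ is bounded, then $\max_{\mathcal V}|z_t|=O_p(\sqrt w)$, and both sides of the asserted formula tend to $\alpha$.

If $\delta\sqrt w\to\infty$, then $\max_{\mathcal V}(-z_t)\le\max_{\mathcal V}|\zeta_t|=o_p(\lambda_\alpha)$ and
$$0\le\max_{\mathcal V}z_t-(w\delta+\zeta_\eta)\le\sup_k\big\{|k|\max_{\mathcal V}|D_t|-c\delta k^2/w\big\}=O_p(1/\delta)=o_p(\sqrt w).$$
By Lemma A3(b), $\zeta_\eta$ is asymptotically normal with variance $w\Lambda''(0)=4\sigma^2w/3$. By Lemma A1(a), $\zeta_\eta$ and the two maxima to the left and right of $\mathcal V$ are asymptotically independent. The acceptance probability is therefore
$$(1-\alpha)\,\Phi\Big(\frac{\lambda_\alpha-w\delta}{\sigma\sqrt{4w/3}}\Big)+o(1).\qquad∎$$

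### A.6 Proof of Theorem 3

We have $\theta_N\to\theta_K>0$. Choose $\theta_K<\theta_0<\theta_1$. We first show that
$$\sup_{0\le\theta\le\theta_0}|\hat\Lambda(\theta)-\Lambda(\theta)|=O_p(m^{-2})=o_p(1/w).\tag{14}$$

Take $J=\lceil\sqrt N\rceil$. By (13) with window $m$, truncating the filter changes $\hat\Lambda$ by $O_p(N^{-1/2}\log N)$, uniformly on $[0,\theta_0]$. We may therefore work with the truncated filter.

Let $V_t=e^{\theta\zeta_t}$, where $\zeta_t$ now has window $m$. Lemma A3(a) and $\sum_jj^2|\beta_j|<\infty$ give
$$\log EV_0=m\Lambda(\theta)+O(1/m),\qquad EV_0^{\theta_1/\theta_0}\le e^{Cm}=N^{o(1)}.$$
Jensen's inequality gives $EV_0\ge1$. Three estimates hold uniformly in $\theta\in[0,\theta_0]$:

- The moment bound gives $E(V_0-N^{1/10})_+\le N^{-c}$.
- By Lemma A1(a), the average of $V_t\wedge N^{1/10}$ over $\mathcal I_T$ has variance at most $CN^{1/5}(J+m)/N$.
- The deterministic part of $z_{t,m}$ is $O(m)$, and it vanishes at all but $4mN^{1-\epsilon}$ indices. It changes the average by at most $N^{-\epsilon+o(1)}$ in $L^1$.

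Together they give $E|N^{-1}\sum_te^{\theta z_{t,m}}-EV_0|\le N^{-c}$. Markov's inequality and a union bound prove (14) on a grid of mesh of order $w^{-2}$. Between grid points, the convex function $\hat\Lambda$ lies below its chord and above the extension of an adjacent chord. Since $\Lambda$ is Lipschitz, (14) follows.

Let $G(\theta)=\{L+w\Lambda(\theta)\}/\theta$. Then $G'=(wh-L)/\theta^2$, so $G$ has its minimum $w\Lambda'(\theta_N)$ at $\theta_N$. For small fixed $s>0$ we have $G(\theta_N\pm s)-G(\theta_N)\ge cws^2$. By (14), $\hat G=G+o_p(1)$ uniformly on $[\theta_N-s,\theta_N+s]$.

The sublevel sets of $\hat G$ are intervals, because $\hat\Lambda$ is convex. So $\hat\theta\in[\theta_N-s,\theta_N+s]$ with probability tending to one. It follows that
$$\hat\theta=\theta_N+o_p(1),\qquad \hat G(\hat\theta)=w\Lambda'(\theta_N)+o_p(1).$$
By (14) and continuity of $\Lambda''$, also $\hat\Lambda_2=\Lambda''(\theta_N)+o_p(1)$. Hence $\hat\lambda_\alpha-\lambda_\alpha\to0$ in probability.

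For any $\alpha'<\alpha<\alpha''$, we then have $\lambda_{\alpha''}\le\hat\lambda_\alpha\le\lambda_{\alpha'}$ with probability tending to one. Theorems 1 and 2 give the level and the power. ∎

### A.7 Proof of Corollary 1

(i) The spectral density is even, nonnegative and real analytic. It has finitely many zeros, each of even order. It therefore equals $|B(e^{i\omega})|^2f_1(\omega)$, with $B$ a real polynomial and $f_1$ even, analytic and positive. The Fourier coefficients of $B\sqrt{f_1}$ are real and decay geometrically, and their sum is nonzero because $\sigma^2>0$. So the process has the law of a model satisfying Assumptions 1–2 with i.i.d. $N(0,\sigma^2)$ innovations.

Here $\Lambda(\theta)=h(\theta)=2\sigma^2\theta^2/3$ and $R=\sqrt3/(2\pi)$, which gives the stated constants. Letting $J\to\infty$ in Lemma A3(a) gives $\sigma_z^2=4\sigma^2w/3+o(1)$. Therefore
$$\frac{a_N^\circ}{a_N}=1-\frac{\log w}{2\log N}+o\Big(\frac1{\log N}\Big),\qquad \frac{b_N^\circ-b_N}{a_N}=\log\Big(K\sqrt{\frac{\pi\log N}3}\Big)+o(1).$$
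The remaining claims follow from Theorem 1(i) and (ii).

(ii) Here $\psi(s)=-\log(1-s^2/2)>s^2/2$ for $0<|s|<\sqrt2$, and $h_*=\infty$ by Proposition 1. By Theorem 1, $I_1/w\to\delta_K$ in probability. Moreover,
$$\delta_K=\frac{1/K+\Lambda(\theta_K)}{\theta_K}>\frac1{K\theta_K}+\frac{2\theta_K}3\ge\sqrt{\frac8{3K}}=\lim\frac{\lambda_\alpha^\circ}w.\qquad∎$$

### A.8 Proof of Proposition 2

In both parts, at least $\lfloor N/(4w)\rfloor$ of the variables $z_t$ are mutually independent.

(i) For $\psi=\log\cosh$, the function $s\psi'(s)-\psi(s)$ increases to $\log2$ as $|s|\to\infty$. Hence $h_*=4\log2$. We always have $|z_t|\le\sum_r|c_{r,w}|=2w$, and $P(z_t=2w)=2^{-(4w-2)}$. If $4K\log2<1$, then $2^{-4w}N/w\to\infty$, so the value $2w$ is attained with probability tending to one.

(ii) Since $\theta_*=0$, there are $x_n\to\infty$ such that $p_n=P(|\varepsilon_0|>x_n)$ satisfies $\log(1/p_n)=o(x_n)$. Take $N=\lceil p_n^{-2}\rceil$, so that $w=o(x_n)$. We have $c_{w,w}=1$, and the remaining terms of $z_t$ have variance $O(w)$. Independence and Chebyshev's inequality give $P(|z_t|>x_n/2)\ge p_n/2$ for large $n$. As $Np_n/w\to\infty$, it follows that $P(I_1>x_n/2)\to1$. ∎

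## Appendix B. Adaptive-width windows

WLS extend the scan to $1\le t\le T-1$ by shortening the two averages in $d_t$ to lengths $\min(w,t)$ and $\min(w,T-t)$. We take the sum defining $z_t$ over the available $d_j$. The values $z_t$ with $t\in\mathcal I_T$ are unchanged.

Each additional $|z_t|$ is at most the sum of $|d_j|$ over the indices with $\min(j,T-j)\le3w$. Under $H_0$, Lemma A1(c) and $\sum_j|\beta_j|<\infty$ give
$$Ed_j^2\le C/\min(j,T-j,w).$$
That sum is therefore $O_p(\sqrt w)=o_p(b_N)$. So the adaptive statistic equals $I_1$ with probability tending to one. Theorem 1(i) applies to it, and both $\lambda_\alpha$ and $\hat\lambda_\alpha$ retain asymptotic level $\alpha$.
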